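\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\Id}{\mathsf{Id}}

\title{\bf Random Linear Programs:\\
An Elementary Proof of the Expectation Bound for $\ln\K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small {\bf Abstract.\quad}
We give a short, self-contained proof of Cheung and Cucker's
$\Oh(\log n)$ bound, with their constants, for the expected logarithm of
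the condition number $\K(A,b,c)$ of a Gaussian linear program. The
proof bounds the inverse distance to ill-posedness by a sum of
reciprocals of half-normal variables and needs no random matrix estimate.}
\end{quote}

\section{Introduction}

Let $n\geq m\geq 1$. A triple $d=(A,b,c)$ with $A\in\R^{m\times n}$,
$b\in\R^m$ and $c\in\R^n$ specifies the linear program
\begin{equation}\tag{P}
  \min\ c\T x\qquad\text{s.t.}\quad Ax=b,\quad x\geq 0.
\end{equation}
Cheung and Cucker~\cite{CC1} attached to (P) a condition number
$\K(d)$, which is large when a small relative change in $d$ can alter
the optimal basis. They then bounded the cost and the precision needed
to compute an optimizer in terms of $m$, $n$ and
$\log\K(d)$~\cite{CC2}. It is therefore of interest to know how large
$\log\K(d)$ typically is. For Gaussian data, conditioned on (P) having
an optimizer, they bounded its mean by $\Oh(n)$ in~\cite{CC1} and by
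$\Oh(\log n)$ in~\cite{CC3} (see also~\cite{CC4}
and~\cite[Chapter~12]{Condition}).

The proof in~\cite{CC3} removes the conditioning by a symmetry argument
and relies on three results proved elsewhere. These are an exact
formula for the distance to ill-posedness~\cite[Theorem~2]{CC1}, a
moment bound for the distance to singularity of a Gaussian
matrix~\cite[Lemma~11]{CC1}, and a bound for the spectral norm of a
Gaussian matrix~\cite[Lemma~2.4]{BC}.

The proof in this paper uses none of the three. It rests on the
deterministic inequality
\begin{equation}\label{eq:idea}
  \K(d)\leq\|d\|\Big(\frac1{\eta_1}+\cdots+\frac1{\eta_N}\Big),
  \qquad N=n(m+1),
\end{equation}
where each $\eta_i$ is the distance from a point to a hyperplane. Once
the conditioning is removed, each $\eta_i$ is the absolute value of a
standard normal variable. Their joint distribution plays no role, so
only estimates for scalar random variables remain.

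Several ingredients come from earlier work. The submatrices defining
the $\eta_i$ are those of~\cite{CC1}, and the continuity argument in
Lemma~\ref{lem:rho} reproves one inequality of the formula given there.
The sign changes in Section~\ref{sec:signs} are those of~\cite{CC3};
such symmetries are classical in the study of random linear
programs~\cite{AB,AKS}. Distances from a column to the span of the other
columns are a standard tool in invertibility problems~\cite{RV,Tikh}.
Lemma~\ref{lem:harmonic} is a counterpart, for expected logarithms, of
the bound of Vovk and Wang~\cite{VW} for harmonic means of dependent
$p$-values, and Lemma~\ref{lem:norm} uses a familiar mean--variance
bound for maxima (cf.~\cite{AG}). The simplification lies
in~\eqref{eq:idea} and in treating all of its terms at once. Everything
we use is proved below.

\section{Statement of the Main Result}

We follow the definitions in~\cite{CC3}. Write $a_j$ for the $j$th
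column of $A$. Throughout, $B$ denotes an $m$-element subset of
$\{1,\ldots,n\}$, and a subscript $B$ selects the columns, or the
coordinates, indexed by $B$. When $A_B$ is invertible, the {\em basic
solutions} $x\in\R^n$ and $y\in\R^m$ for $B$ are given by
\begin{equation}\label{eq:basic}
  A_Bx_B=b,\qquad x_j=0\ \ (j\notin B),\qquad A_B\T y=c_B.
\end{equation}
They satisfy $c\T x=b\T y$. If moreover $x\geq0$ and $A\T y\leq c$,
then $B$ is an {\em optimal basis} of $d$. Let
$\U\subset\R^{mn+m+n}$ be the set of triples with exactly one optimal
basis, and let $\Sigma_U$ be its boundary.

All matrices are measured in the operator norm $\|\ \|_{12}$ from
$\ell_1$ to $\ell_2$, which equals the largest Euclidean length of a
column. We set
$$
  \|d\|=\|M_d\|_{12},\qquad\text{where}\quad
  M_d=\begin{pmatrix}c\T&0\\ A&b\end{pmatrix}.
$$
The {\em distance to ill-posedness} of $d\in\U$ and its {\em condition
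number} are
$$
  \varrho(d)=\min\{\|\delta d\|: d+\delta d\in\Sigma_U\}
  \qquad\text{and}\qquad \K(d)=\frac{\|d\|}{\varrho(d)}.
$$

\begin{definition}
The notation $d\sim N(0,\Id)$ means that the $mn+m+n$ entries of $d$
are independent standard normal variables. Such a triple is called
{\em Gaussian}.
\end{definition}

\begin{theorem}\label{th:main}
For all $n\geq m\geq1$,
\begin{align*}
  \E_{d\sim N(0,\Id)}\big(\ln\K(d)\mid d\in\U\big)
  &\leq\frac{11}{8}\ln\big((m+1)(n+1)\big)+\ln 12\\
  &\leq\frac54\ln(m+1)+\frac32\ln(n+1)+\ln 12.
\end{align*}
\end{theorem}

\begin{remark}
The second bound is Theorem~1 of~\cite{CC3}. In the arXiv version of
that paper a factor $2$ is dropped in the last step of display~(14).
With the factor restored, the argument there gives
$\frac52\ln\big((m+1)(n+1)\big)+\ln24$. The proof below shows that the
bound does hold as originally stated.
\end{remark}

\section{Proof of the Main Result}

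\subsection{A useful inequality}

The $i$th {\em height} of a square matrix $S$, denoted $\eta_i(S)$, is
the Euclidean distance from its $i$th column to the linear span of its
other columns.

\begin{lemma}\label{lem:heights}
If $S$ is invertible and $S+E$ is singular, then
$\displaystyle\frac1{\|E\|_{12}}\leq\sum_i\frac1{\eta_i(S)}$.
\end{lemma}

\begin{proof}
Take $z$ with $(S+E)z=0$ and $\sum_i|z_i|=1$. The component of $Sz$
orthogonal to all columns of $S$ but the $i$th has length
$|z_i|\eta_i(S)$. Hence
$$
  |z_i|\,\eta_i(S)\leq\|Sz\|_2=\|Ez\|_2\leq\|E\|_{12}.
$$
Divide by $\eta_i(S)$ and sum over $i$.
\end{proof}

Fix $B$, and let $\cS_B(d)$ be the following list of square submatrices
of $M_d$:
\begin{itemize}
\item the $m+1$ matrices of order $m$ obtained by deleting one column
  of $[A_B,b]$;
\item for each of the $n-m$ indices $j\notin B$, the matrix of order
  $m+1$ formed by the columns of $M_d$ indexed by $B\cup\{j\}$.
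\end{itemize}
Let $\D_B$ be the set of triples for which all of these are invertible.
It is open and its complement has measure zero. For $d\in\D_B$ put
$$
  H_B(d)=\sum_{S\in\cS_B(d)}\ \sum_i\frac1{\eta_i(S)}.
$$
This sum has $(m+1)m+(n-m)(m+1)=n(m+1)$ terms.

Since $A_B$ is on the list, $x$ and $y$ in~\eqref{eq:basic} are
continuous functions of $d\in\D_B$. So are
$$
  v_j(d)=\begin{cases}x_j&\text{if } j\in B,\\
                      c_j-a_j\T y&\text{if } j\notin B.\end{cases}
$$
{\em No $v_j$ vanishes on $\D_B$.} Indeed, suppose $v_j(d)=0$. If
$j\in B$, then $b$ is a combination of the $a_i$ with
$i\in B\setminus\{j\}$. If $j\notin B$, then $(1,-y\T)$ annihilates the
columns of $M_d$ indexed by $B\cup\{j\}$. Either way, a matrix in
$\cS_B(d)$ is singular. We consider the open set
$$
  \V_B=\{d\in\D_B\mid v_j(d)>0\text{ for } j=1,\ldots,n\}.
$$

\begin{lemma}\label{lem:rho}
If $d\in\V_B$, then $B$ is the only optimal basis of $d$, and
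$\K(d)\leq\|d\|\,H_B(d)$.
\end{lemma}

\begin{proof}
The basis $B$ is optimal by the definition of $\V_B$. Let $B'$ be any
optimal basis, with basic solutions $x',y'$. Then
$c\T x'=b\T y'=x\T A\T y'\leq c\T x=b\T y$, so
$$
  \sum_{j\notin B}v_j(d)\,x'_j=(c-A\T y)\T x'=c\T x'-b\T y\leq0.
$$
Thus $x'$ vanishes outside $B$, which forces $x'=x$. As $x_B>0$, we get
$B'=B$.

It follows that $\V_B$ is an open subset of $\U$ and does not meet
$\Sigma_U$. Take $d+\delta d\in\Sigma_U$ with
$\|\delta d\|=\varrho(d)$. The segment from $d$ to $d+\delta d$ is not
contained in $\D_B$. If it were, the $v_j$ would stay positive along it
and $d+\delta d$ would lie in $\V_B$. Hence $S+E$ is singular for some
$S\in\cS_B(d)$ and some submatrix $E$ of $tM_{\delta d}$ with
$0\leq t\leq1$. Since $\|E\|_{12}\leq\varrho(d)$,
Lemma~\ref{lem:heights} gives $1/\varrho(d)\leq H_B(d)$.
\end{proof}

\subsection{The sign changes}\label{sec:signs}

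From now on $d$ is Gaussian. For $u\in\{-1,1\}^n$, let $u(d)$ be the
triple obtained by multiplying $a_j$ and $c_j$ by $u_j$, for each $j$.
The map $d\mapsto u(d)$ only changes the signs of columns of $M_d$. It
therefore preserves the Gaussian measure, the norm, the set $\D_B$ and
the function $H_B$.

\begin{lemma}\label{lem:signs}
Let $f\geq0$ be a measurable function on $\D_B$ with $f(u(d))=f(d)$ for
all $u$ and $d$. Then $\E(f(d)\mid d\in\V_B)=\E f(d)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:basic}, passing from $d$ to $u(d)$ leaves $y$ unchanged
and multiplies $x_j$ by $u_j$. So $v_j(u(d))=u_jv_j(d)$ for all $j$,
and $u(\V_B)$ is the subset of $\D_B$ where $(v_1,\ldots,v_n)$ has sign
pattern $u$. These $2^n$ sets partition $\D_B$. By invariance, each has
probability $2^{-n}$ and $f$ has the same mean on all of them. This
common mean must be $\E f(d)$.
\end{proof}

\subsection{Expectations}

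A random variable is {\em half-normal} if it is distributed as the
absolute value of a standard normal one.

\begin{lemma}\label{lem:harmonic}
If $\eta_1,\ldots,\eta_N$ are half-normal, not necessarily independent,
then
$$
  \E\ln\sum_{i=1}^N\frac1{\eta_i}\leq\frac98\ln N+\ln\frac{15}2.
$$
\end{lemma}

\begin{proof}
The half-normal density is at most $\sqrt{2/\pi}<\frac45$, so
$p_i=\frac45\eta_i$ satisfies $\Prob\{p_i\leq t\}\leq t$ for all
$t\geq0$. By the union bound, so does $q=N\min_ip_i$. Thus $q$ and the
$p_i$ stochastically dominate a uniform variable on $[0,1]$, and
$$
  \E\ln\frac1q\leq\int_0^1\ln\frac1t\,dt=1,\qquad
  \E p_i^{-7/8}\leq\int_0^1t^{-7/8}\,dt=8.
$$
Since $p_i\geq q/N$, we have
$$
  \sum_i\frac1{\eta_i}=\frac45\sum_i\frac1{p_i}
  \leq\frac45\Big(\frac Nq\Big)^{1/8}\sum_ip_i^{-7/8}.
$$
Take logarithms and expectations, and apply Jensen's inequality to the
last sum. This yields
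$$
  \E\ln\sum_i\frac1{\eta_i}
  \leq\ln\frac45+\frac{\ln N+1}8+\ln(8N)
  =\frac98\ln N+\ln\Big(\frac{32}5e^{1/8}\Big).
$$
Finally, $\frac{32}5e^{1/8}\leq\frac{32}5\cdot\frac87<\frac{15}2$.
\end{proof}

\begin{lemma}\label{lem:norm}
We have
$\displaystyle\E\ln\|d\|\leq\frac14\ln\big((m+1)(n+1)\big)+\ln\frac85$.
\end{lemma}

\begin{proof}
Let $k=m+1$. Replace the corner $0$ of $M_d$ by an independent standard
normal variable, and let $X_1,\ldots,X_{n+1}$ be the squared lengths of
the resulting columns. Each has mean $k$ and variance $2k$, and
$$
  \|d\|^2\leq\max_jX_j\leq k+\Big(\sum_j(X_j-k)^2\Big)^{1/2}.
$$
By Jensen's inequality and $k\leq n+1$,
$$
  \E\|d\|^2\leq k+\sqrt{2k(n+1)}\leq(1+\sqrt2)\sqrt{k(n+1)}.
$$
Now use $\E\ln\|d\|\leq\frac12\ln\E\|d\|^2$ and $1+\sqrt2<(8/5)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:rho}, the sets $\V_B$ are disjoint subsets of $\U$.
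They cover $\U$ up to a null set, because a triple in $\D_B$ with
optimal basis $B$ lies in $\V_B$. It is therefore enough to prove the
bound conditionally on $d\in\V_B$, for each fixed $B$.

Without conditioning, each $S\in\cS_B(d)$ has independent standard
normal entries, since it avoids the corner of $M_d$. A height of $S$ is
then the distance from a standard Gaussian vector to an independent
hyperplane through the origin, so it is half-normal. Hence
Lemma~\ref{lem:harmonic} applies to $H_B(d)$, with $N=n(m+1)$.

The function $f(d)=\ln(\|d\|H_B(d))$ is invariant under sign changes,
and it is nonnegative because no height exceeds $\|d\|$. Using
Lemmas~\ref{lem:rho} and~\ref{lem:signs}, and then
Lemmas~\ref{lem:harmonic} and~\ref{lem:norm}, we obtain
\begin{align*}
  \E(\ln\K(d)\mid d\in\V_B)
  &\leq\E(f(d)\mid d\in\V_B)=\E\ln\|d\|+\E\ln H_B(d)\\
  &\leq\Big(\frac14+\frac98\Big)\ln\big((m+1)(n+1)\big)
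     +\ln\Big(\frac85\cdot\frac{15}2\Big).
\end{align*}
This is the first bound in the statement. The second follows from
$m\leq n$.
\end{proof}

\end{document}
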